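# Generic Identifiability of Robot Goals under Centralized Barrier-Function Control in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether collision avoidance can conceal the goals of a robot team from an observer who records its motion. When each robot filters its own command, two independent active constraints are known to be enough. We study the centralized filter, in which one quadratic program corrects all commands together. The robots are planar single integrators with proportional nominal controllers and no input bounds, and measurements are exact. Our results hold for every team size and every choice of positive gains, positive margins and increasing polynomial barrier rates, for all positions and goals outside a proper algebraic set.

Without obstacles, an arbitrarily short piece of the trajectory determines every goal and every gain, however many constraints are active. With generically placed static obstacles and known gains, a goal is identifiable on a sufficiently short window exactly when the active constraints do not pin its robot to the obstacles. Crowding does have a cost. For a rigid cluster of $n\ge2$ robots with known gains and no active obstacle constraint, exactly $2n-2$ snapshots of positions and velocities are needed, and the least eigenvalue of the excitation Gramian has order $T^{4n-5}$ as the window length $T$ tends to zero.

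## 1 Introduction

Control barrier functions let robots pursue individual tasks while a quadratic program (QP) corrects their commands to prevent collisions. Either each robot solves its own QP, or one centralized QP serves the whole team [3, 4]. An observer who wants to know where the robots are going has to invert this filter. Whether that is possible matters both for predicting a team and for keeping its tasks private.

Grover, Liu and Sycara [1] posed this problem for the per-robot filter. They showed that two independent active constraints remove a robot's goal from its dynamics, and concluded that identification becomes harder as interactions multiply. Their sequel [2] bounds the parameters when exact recovery fails. Nguyen, Li, Qu and Tomlin [5] study the complementary problem of recovering a constraint from known nominal commands. The conditions in [1] are hypotheses on the observed motion of one robot. They do not say whether a team in closed loop supplies the required excitation, and they do not cover a filter that couples the commands.

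We answer the closed-loop question for the centralized filter, for which we know of no earlier identifiability theorem. This filter looks like an excellent hiding place. A team of $N$ robots can have $2N-3$ independent active constraints. Its shape then evolves by a law that does not involve the tasks, and only its overall translation and rotation carry information about $3N$ unknowns. We prove that these three signals suffice. For planar single integrators with proportional nominal controllers, exact measurements, and generic positions and goals, the results are as follows.

- Without obstacles, all goals and gains are identifiable on every initial window (Theorem 8).
- With static obstacles and known gains, the goals hidden on a sufficiently short window are precisely those of the pinned robots (Theorem 9). For one robot this is the rank criterion of [1].
- With known gains, the number of snapshots and the conditioning for a rigid cluster free of obstacles are determined sharply (Theorem 10).

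Section 2 gives two tools for proving excitation. Sections 3 and 4 define the controller and the problem, and Section 5 reduces the closed loop to a linkage whose bars change length at prescribed rates. The main work starts in Section 6, where we show that this change of lengths prevents any fixed perturbation of the goals of unpinned robots from being absorbed by the bars in all nearby poses. Section 7 shows that a single trajectory is as informative as all these poses, and derives the theorems. Section 8 exhibits open sets of instances on which the per-robot filter initially hides every goal while the centralized filter reveals them all. Section 9 concludes.

## 2 Excitation of Rational Systems

Throughout, a property is *generic* on a space or an irreducible variety if it holds outside a proper algebraic subset. In particular, a generic property on $\mathbb R^m$ holds almost everywhere.

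**Definition 1.** A continuous regressor $G(t)$ is *interval exciting* (IE) on $[0,T]$ if $\int_0^TG^\top G\,dt\succ0$. Equivalently, no constant $w\ne0$ satisfies $G(t)w=0$ on $[0,T]$.

This is the condition under which the adaptive observers of [1, 6] converge. Our first tool is a form of the observability rank condition [7]. Let $G$ be a matrix of rational functions on $\mathbb R^m$, and let $\mathcal X$ be a finite set of rational vector fields. Call $(G,\mathcal X)$ *full* if the rows of all the entrywise derivatives $X_1\cdots X_rG$, with $r\ge0$ and $X_j\in\mathcal X$, have trivial common kernel over the field of rational functions.

**Lemma 1.**

(a) If $(G,\mathcal X)$ is full, the following holds at a generic point $p$. If $S$ is a submanifold through $p$ to which all fields of $\mathcal X$ are tangent, and a constant $w$ satisfies $Gw=0$ on $S$, then $w=0$.

(b) If $(G,\mathcal X)$ is not full, there is a nonzero rational vector $w$ with $Gw=0$ and $Xw=0$ for all $X\in\mathcal X$.

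*Proof.* (a) Some square matrix of differentiated rows is defined and invertible at generic points. Differentiating $Gw=0$ along $S$ shows that this matrix annihilates $w$.

(b) By the product rule, the common kernel is stable under each $X\in\mathcal X$. Take a nonzero element $w$ of minimal support and scale one entry to $1$. Then $Xw$ has smaller support, so it vanishes. ∎

The second tool is a variant of Poincaré's nonresonance obstruction to first integrals; see [8] for the rational case.

**Lemma 2.** Let $X$ be an analytic vector field near $0\in\mathbb R^d$ with $X(0)=0$. Suppose that $DX(0)$ is diagonalizable, with real eigenvalues $\mu_1,\dots,\mu_d$ that are linearly independent over $\mathbb Q$. Let $F=A/B$ be a ratio of analytic germs such that $H=XF$ is analytic. Then $H(0)=0$. If $H\equiv0$, then $F$ is constant.

*Proof.* Use eigencoordinates $y$. Order monomials by degree and then lexicographically, and call the smallest monomial of a series its leading one. Let $y^\beta$ lead $B$. After subtracting a constant from $F$, we may assume that $y^\beta$ does not occur in $A$. If $A=0$, we are done.

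Otherwise let $y^\alpha$ lead $A$, so that $\alpha\ne\beta$. Since $\mu\cdot(\alpha-\beta)\ne0$, the series $HB^2=B\,XA-A\,XB$ has leading monomial $y^{\alpha+\beta}$. Hence $H\not\equiv0$. Moreover $H(0)=0$, because otherwise the leading monomial would be $y^{2\beta}$. ∎

## 3 Centralized Avoidance Control

There are $N$ robots at $x_1,\dots,x_N\in\mathbb R^2$ and $M\ge0$ static obstacles at $x_{N+1},\dots,x_{N+M}$. Robot $i$ obeys $\dot x_i=u_i$ and has the nominal command
$$\hat u_i=k_i(g_i-x_i),$$
with goal $g_i$ and gain $k_i>0$. We put $b_i=k_ig_i$, and $u_j=0$ for obstacles.

For a pair $e=ij$ containing a robot, write $x_e=x_i-x_j$, and likewise for other vectors indexed by vertices. Let $\ell_e=x_e\cdot x_e$. Each pair has a margin $D_e>0$ and a strictly increasing polynomial $\alpha_e$ with $\alpha_e(0)=0$. The usual choices $\gamma h$ and $\gamma h^3$ are included, and all pairs may share the same data. Define
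$$a_e(s)=-\alpha_e(s-D_e^2),\qquad\text{so that}\qquad a_e(0)\ne0.\tag{1}$$
The team applies
$$u^*=\arg\min_u\ \sum_{i=1}^N\|u_i-\hat u_i\|^2\quad\text{subject to}\quad 2x_e\cdot u_e\ge a_e(\ell_e)\ \text{ for all }e.\tag{2}$$

An *instance* is a list of robot positions, obstacle positions and goals. It is *safe* if $\ell_e\ge D_e^2$ for all $e$. In that case $u=0$ is feasible and $u^*$ is well defined. For $N=1$, a common margin and $\alpha_e(h)=\gamma h$, problem (2) is the QP of [1].

We write $J$ for rotation by $\pi/2$ and $y\times z=Jy\cdot z$. Over $\mathbb C$, the dot product is extended bilinearly.

## 4 The Identification Problem

**Assumption 1.** The observer knows the obstacle positions and records the robot positions exactly on $[0,T]$. It therefore knows the velocities.

**Assumption 2.** The observer knows the form of (2), including the functions $a_e$.

A *trajectory* is a safe $C^1$ solution of $\dot x=u^*$. Alternative parameters are *consistent* if the recorded curve is also a trajectory for them. A parameter is *identifiable on $[0,T]$* if it has the same value in all consistent alternatives. The alternatives are not required to be generic or close to the truth.

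The *active graph* has the robots and obstacles as vertices, and as edges the pairs whose constraints hold with equality at $u^*$. The observer can read it from $x$ and $\dot x$. A *flex* is a velocity assignment $v$ that vanishes on obstacles and satisfies $x_e\cdot v_e=0$ on every active edge.

**Definition 2.** Robot $i$ is *pinned* if $v_i=0$ for every flex $v$. A *free cluster* is a connected component of the active graph that contains no obstacle. It is *rigid* if its only flexes are infinitesimal rigid motions.

From now on $N$, $M$, the true gains and the functions $a_e$ are fixed and arbitrary. Genericity refers only to the instance.

## 5 Reduction using the KKT Conditions

Stationarity and complementary slackness for (2) give
$$u_i^*-\hat u_i=\sum_{j:\ ij\text{ active}}\lambda_{ij}(x_i-x_j),\qquad\lambda_{ij}=\lambda_{ji}\ge0.\tag{3}$$
On a free cluster $U$, these corrections have no net force and no net torque. With $\theta=(b_i,k_i)_{i\in U}$, this gives the three-row regression
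$$\begin{pmatrix}\sum_{i\in U}\dot x_i\\ \sum_{i\in U}x_i\times\dot x_i\end{pmatrix}=\begin{pmatrix}\sum_{i\in U}(b_i-k_ix_i)\\ \sum_{i\in U}x_i\times b_i\end{pmatrix}=:G_U(x)\,\theta.\tag{4}$$
Eliminating internal forces by momentum balance is familiar from inertial identification of legged robots [9]. The difficulty here is to show that the unforced closed loop excites $G_U$.

To treat obstacles as well, we use the following model. A graph is *sparse* if every set of $m\ge2$ vertices spans at most $2m-3$ edges. A *linkage* consists of:

- a set $U$ of $n\ge1$ movable vertices, with positions $x\in\mathbb R^{2n}$;
- a set of *anchors*, whose positions $o$ obey a rational law $\dot o=V(o)$;
- a set $E$ of edges, each having an end in $U$, such that merging all anchors into one vertex gives a sparse graph (parallel edges are counted).

Put $\ell=(\ell_e)_{e\in E}$ and $R=\partial\ell/\partial x$. Where $R$ has independent rows, let $P=I-R^\top(RR^\top)^{-1}R$ be the orthogonal projection onto $\ker R$. With $K=\operatorname{diag}(k_iI_2)$, the dynamics of the linkage are
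$$\dot x=P(b-Kx)+R^\top(RR^\top)^{-1}\Big(a(\ell)-\frac{\partial\ell}{\partial o}V\Big),\qquad\dot o=V(o).\tag{5}$$
We write this vector field as $Pb+Y$, where $Y$ does not involve $b$. The map $f=(\ell,o)$ sends $Pb$ to zero and sends $Y$ to the *drift*
$$\bar Y=\big(a(\ell),V(o)\big).$$

**Lemma 3.** A generic safe instance has a neighborhood of safe instances on which the active graph and the set of pinned robots are constant. Moreover, the robots split into a set $S_0$ of pinned robots and the movable sets of finitely many linkages. Each movable set is connected by its internal edges, has the obstacles and $S_0$ as anchors, and obeys (5) on this neighborhood. Every free cluster is one of the movable sets.

*Proof.* The instances with a given active graph form a semialgebraic set. Discard the boundaries of these sets, and the zeros of all minors of the constraint matrix that are not identically zero. The discarded instances lie in a proper algebraic set. Near any other safe instance, the active graph and all ranks are constant. So is the set of pinned robots, since robot $i$ is pinned exactly when deleting its two columns lowers the rank of the active rows by two.

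Choose a basis $\mathcal B$ of the active rows. By (3), $u^*$ is the point nearest to $\hat u$ in the affine space
$$\{u:\ 2x_e\cdot u_e=a_e(\ell_e)\text{ for }e\in\mathcal B\}.\tag{6}$$

For a set $S$ of robots, let $\varepsilon(S)$ count the edges of $\mathcal B$ with both ends among $S$ and the obstacles. Independence gives $\varepsilon(S)\le2|S|$. Since $\varepsilon$ is supermodular, the sets attaining equality are closed under union. Let $S_0$ be the largest. Its rows form an invertible square block, so its robots are pinned and their velocities are rational functions of the anchor positions alone.

By maximality, a nonempty set $S$ of other robots has at most $2|S|-1$ edges of $\mathcal B$ inside $S$ or from $S$ to the anchors. If $|S|\ge2$, at most $2|S|-3$ edges lie inside $S$, because their rows annihilate rigid motions. Hence the components of $\mathcal B$ on the remaining robots are linkages. Their matrices $R$ have independent rows, by block triangularity, and projection onto (6) splits into the equations (5).

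Finally, a free cluster can translate, so it avoids $S_0$. It is also connected in $\mathcal B$. Otherwise a translation of one part would be annihilated by the rows of $\mathcal B$ but not by all active rows. ∎

For such an instance, fix $T_0>0$ so that the trajectory stays in this neighborhood on $[0,T_0]$. On this interval it is unique and analytic.

## 6 Rigidity-based Analysis of the Active Constraints

In this section we complexify the positions. A sparse graph with $m$ vertices and $2m-3$ edges is a *Laman graph*. We use three standard facts.

**(F1)** Every sparse graph on at least two vertices extends to a Laman graph on the same vertices. Every Laman graph is built from one edge by Henneberg steps: join a new vertex to two old ones, or delete an edge and join a new vertex to its ends and to a third vertex [10].

**(F2)** Let $F:(\mathbb C^m,p)\to\mathbb C^m$ be holomorphic, with $p$ isolated in its fiber. Then $F$ restricts to a proper finite map from a connected neighborhood of $p$ onto a polydisc. Its Jacobian is not identically zero, and it sends analytic sets to analytic sets of the same dimension. The ring $\mathcal O_p$ of holomorphic germs is a finite free module over $\mathcal O_{F(p)}$ [11].

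**(F3)** The fundamental group of the complement of an analytic hypersurface in a polydisc is generated by conjugates of small loops around its smooth points. By transversality, these points may be chosen outside any analytic set of codimension two.

The singular placements studied below are those described by the pure conditions of White and Whiteley [12]. Lubbes, Makhul, Schicho and Warren [13] describe the components of a linkage's configuration space for fixed generic lengths. We need information of a different kind, because our lengths move along a prescribed curve.

### 6.1 Collinear placements

**Lemma 4.** Every Laman graph has a placement $p_i=(s_i,0)$, with distinct real $s_i$, such that every nearby complex placement with the same squared edge lengths differs from $p$ by a small complex rigid motion.

*Proof.* Equivalently, $p$ is an isolated solution once one vertex is held fixed and a second is kept on the axis. The choice of these two vertices is immaterial. The statement is clear for one edge, and we use induction along (F1).

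The squared distances from $(\nu,0)$ to two distinct points of the axis determine that point uniquely in $\mathbb C^2$. This handles the first Henneberg step.

For the second, delete the edge $12$ and join a new vertex at $(\nu,0)$ to the vertices $1,2,3$. Hold $x_1=p_1=0$, keep $x_2$ on the axis, and put $q=(s_2,s_3)^\top$. Let $C$ be the germ of placements of the old vertices that preserve all old squared lengths except $\ell_{12}$. By induction, fixing $\ell_{12}$ as well leaves only $p$. Thus $C$ has finitely many branches, of dimension at most one, and $\ell_{12}$ differs from its initial value on $C\setminus\{p\}$.

Write the Gram matrix of $x_2,x_3$ as $qq^\top+\Lambda$, and let $\delta=\frac12(\Lambda_{11},\Lambda_{22})^\top$. The three new lengths require the new vertex to have squared norm $\nu^2$ and inner products $\nu q+\delta$ with $x_2,x_3$. Three vectors in $\mathbb C^2$ have zero Gram determinant, so
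$$\nu^2\det\Lambda-2\nu\,q^\top\operatorname{adj}(\Lambda)\delta-\delta^\top\operatorname{adj}(\Lambda)\delta-(q\times\delta)^2=0.\tag{7}$$
If the extended placement is not isolated, then (7) holds at points of $C\setminus\{p\}$ accumulating at $p$, and hence on a whole branch. If this happens for infinitely many $\nu$, all three coefficients of (7) vanish on some branch.

At a point other than $p$ of that branch, we then have $\Lambda=rr^\top$ with $r_1\ne0$, and
$$(r\times q)(r\times\delta)=0,\qquad(r\times\delta)^2+(q\times\delta)^2=0.$$
Here $2\,r\times\delta=r_1r_2(r_2-r_1)$ and $2\,q\times\delta=s_2r_2^2-s_3r_1^2$.

If $r\times\delta=0$, then $s_2r_2^2=s_3r_1^2\ne0$. This forces $r_2=r_1$ and $s_2=s_3$, which is false. Otherwise $r=\epsilon q$ with $1+\epsilon^2=0$, so $qq^\top+\Lambda=0$, which is impossible near $p$. Hence all but finitely many real $\nu$ work. ∎

Given a linkage, merge its anchors into a vertex $0$ and complete the result to a Laman graph. Take the placement of Lemma 4, translated so that $s_0=0$. Let $p^*$ be the corresponding point $(x,o)$, with all anchors at the origin.

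Label the movable vertices $1,\dots,n$. Let $h(x)$ list the second coordinate of $x_1$ and the squared lengths of the added edges, with vertex $0$ at the origin. By Lemma 4, fact (F2) applies at $p^*$ to both maps
$$F(x,o)=(\ell,o,h),\qquad F_0(x)=\big(\ell(x,0),h(x)\big).\tag{8}$$
In particular, $R(x,0)$ has independent rows for generic $x$.

### 6.2 Singular placements

The next lemma shows that the drift crosses the singular values of $f$ transversally. This is where positivity of the margins enters, through (1).

**Lemma 5.** Let $Z$ be an irreducible algebraic hypersurface in complex $(x,o)$-space on which the rows of $R$ are dependent. At a generic point of $Z$, the field $V$ is defined, and there is an $\omega\in\mathbb C^E$ with
$$\sum_e\omega_e\,d\ell_e=0,\qquad\sum_e\omega_ea_e(\ell_e)\ne0.\tag{9}$$
The differentials are taken in all variables, including $o$.

*Proof.* The minors of $R$ are homogeneous, so $Z$ is a cone. If it were defined by an equation in $o$ alone, it would contain $\{o=0\}$, where $R$ generically has independent rows. Hence $Z$ is not contained in the polar set of $V$.

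Choose a minimal set $H\subseteq E$ of rows that are dependent throughout $Z$, and a generic point $p\in Z$. Near $p$ on $Z$, the dependence $\omega$ is unique up to scale, can be chosen holomorphic, and is nonzero on every edge of $H$. No two vertices coincide at $p$, since coincidence has codimension two. By minimality, the set $U_H$ of movable vertices of $H$ is connected by its internal edges in $H$.

*Step 1: the first relation.* This is immediate if $H$ touches no anchor. Suppose that it touches one and that the relation fails. Then the full differentials $d\ell_e$, $e\in H$, are independent at $p$.

Let $\mathcal T$ consist of the velocities $v$ on $U_H$, extended by zero, with $p_e\cdot v_e=0$ on $H$. Sparsity gives $\dim\mathcal T=2|U_H|-|H|+1\ge2$. For $v\in\mathcal T$, write $v_e=\psi_eJp_e$. Connectedness to an anchor makes $v\mapsto\psi$ injective.

Differentiating the identity $\sum_e\omega_e\,x_e\cdot v_e=0$ along $\delta\in T_pZ$ gives
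$$\sum_{e\in H}\omega_e\psi_e\,(Jp_e\cdot\delta_e)=0.$$
The forms $\delta\mapsto Jp_e\cdot\delta_e$ are independent, because they arise from the $d\ell_e$ by turning all velocities through a right angle. (This is the classical parallel-drawing correspondence [14].) So $T_pZ$ has codimension at least two, a contradiction.

*Step 2: the second relation.* We now treat all vertices of $H$ alike, and call any dependence among their full differentials a *stress*. The graph $H$ is sparse. Since $p$ is generic, the placements near $p$ that carry a nonzero stress are exactly those on $Z$.

Suppose that $\sum_e\omega_ea_e(\ell_e)$ vanishes identically on $Z$. Choose a vertex $v$ of degree at most three in $H$. Its degree is not one, since $\omega_ep_e\ne0$. Label its neighbors $1,2$ and possibly $3$.

The edges of $H-v$ are independent at $p$. So there is a velocity assignment $\eta$ with $\eta_v=0$ and $d\ell_e(\eta)=a_e(\ell_e)$ on $H-v$. Move $v$ alone to a nearby point $y$. Every stress of the resulting placement satisfies
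$$0=\sum_{e\in H}\omega_e\big(a_e(\ell_e)-d\ell_e(\eta)\big)=\sum_j\omega_{vj}\,\phi_j(y),\tag{10}$$
where
$$\phi_j(y)=a_{vj}\big((y-p_j)\cdot(y-p_j)\big)-2(p_j-y)\cdot\eta_j.$$
These are polynomials, and $\phi_j(p_j)\ne0$ by (1). There are three cases.

(a) *Degree two.* Equilibrium at $v$ puts $p_v$ on the line through $p_1,p_2$. For $y=(1-t)p_1+tp_2$, the weights $\omega_{v1}=c/t$ and $\omega_{v2}=c/(1-t)$ exert forces on $1$ and $2$ that do not depend on $t$. For a suitable $c\ne0$, they therefore form a stress with the unchanged weights on $H-v$. By (10), the polynomial $(1-t)\phi_1+t\phi_2$ in $t$ vanishes identically. This fails at $t=0$.

(b) *Degree three, with noncollinear neighbors.* Let $\beta_j(y)$ be the barycentric coordinates of $y$. Equilibrium at $v$ makes $(\omega_{vj})_j$ proportional to $\beta$. These weights extend to a stress exactly when every infinitesimal motion $u$ of $H-v$ satisfies
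$$0=\sum_j\beta_j(p_j-y)\cdot u_j=\sum_{i<j}\beta_i\beta_j\,(p_i-p_j)\cdot(u_i-u_j).$$
The set of such $y$ is thus cut out by quadrics of the form $r_3\beta_1\beta_2+r_2\beta_1\beta_3+r_1\beta_2\beta_3$. Near $p_v$ it is a plane section of the hypersurface $Z$. It therefore has an irreducible component $C$ of positive dimension through $p_v$.

Either $C$ is the whole plane, or it is a component of a nonzero quadric of this form. If $r_1r_2r_3\ne0$, that quadric is a nonsingular conic through $p_1,p_2,p_3$. If, say, $r_1=0$, it factors as $\beta_1(r_3\beta_2+r_2\beta_3)$, and each factor vanishes at one of these points. In every case $C$ contains some $p_j$. By (10), the polynomial $\sum_i\beta_i\phi_i$ vanishes on $C$. This fails at $y=p_j$.

(c) *Degree three, with neighbors collinear throughout $Z$.* Then $Z$ is the irreducible hypersurface on which $x_1,x_2,x_3$ are collinear, and $p_v$ lies off their line. Let $\beta\neq0$ satisfy $\sum\beta_j=0$ and $\sum\beta_jp_j=0$. Every $y$ near $p_v$ gives a stress with $\omega_{vj}=\beta_j$.

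Hence every infinitesimal motion $u$ of $H-v$ satisfies $\sum_j\beta_j(p_j-y)\cdot u_j=0$ for all these $y$. It follows that $\sum_j\beta_ju_j=0$, so $u$ preserves the collinearity. Consequently $\ker d\ell_H\subseteq T_pZ$, where $\ell_H=(\ell_e)_{e\in H}$.

Restrict attention to the $m$ vertices of $H$. The generic fibers of $\ell_H|_Z$ then have dimension $2m-|H|+1$. By the fiber dimension theorem, every fiber has at least this dimension at each of its points. But Lemma 4, applied to a Laman completion of $H$, gives a collinear point of $Z$ at which the fiber has dimension at most $3+(2m-3-|H|)=2m-|H|$. This is a contradiction. ∎

### 6.3 Flexes along the drift

We can now show that, for a generic starting placement, no constant nonzero vector stays orthogonal to all flexes while the linkage both flexes and drifts.

**Proposition 6.** For any linkage, let $\mathcal X$ consist of $Y$ and the columns of $P$. Then $(P,\mathcal X)$ is full.

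*Proof.* Otherwise Lemma 1(b) gives a nonzero rational vector $w$ that lies in the row space of $R$, is locally constant on the fibers of $f$, and satisfies $Yw=0$.

*Step 1: near $p^*$, the vector $w$ is a single-valued function of $(\ell,o)$.* Let $F:\Omega\to B$ be the finite map (8) onto a polydisc. Let $\chi$ be the product of its Jacobian and the denominators of $w$, $P$ and $Y$, and put $\Delta=F(\{\chi=0\})$. Over $B\setminus\Delta$, the map $F$ is a connected covering. Composing $w$ with local inverses of $F$ gives *branches*. Each branch is independent of $h$ and constant along $\bar Y$.

We claim that a branch returns to itself along a small loop around a general point $q\in\Delta$. Near $q$, the local inverse defining the branch takes values near some $p\in F^{-1}(q)$. After excluding an analytic set of codimension two, we may assume the following:

- $F$ maps the hypersurface $F^{-1}(\Delta)$ near $p$ biholomorphically onto $\Delta$ near $q$, and both are smooth there;
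- if the rows of $R$ are dependent at $p$, then the conclusion of Lemma 5 holds at $p$.

If $dF_p$ is invertible, the local inverse is single-valued, and the claim follows. Otherwise $\operatorname{im}dF_p=T_q\Delta$. If $R$ has independent rows at $p$, then $df_p$ is onto, so some coordinate field $\partial/\partial h_j$ is transverse to $\Delta$. If $R$ has dependent rows, then (9) shows that $\bar Y$ is holomorphic and transverse to $\Delta$ at $q$.

In both cases the branch is constant along a holomorphic field transverse to $\Delta$. Choose coordinates in which this field is $\partial/\partial\tau$ and $\Delta=\{\tau=0\}$. The branch does not depend on $\tau$, which proves the claim.

By (F3) and connectedness of the covering, all branches agree. So $w=\Phi\circ F$, with $\Phi$ independent of $h$. Put $\mathcal N(q)=\prod_{p\in F^{-1}(q)}\chi(p)$ on $B\setminus\Delta$. Both $\mathcal N$ and $\mathcal N\Phi$ are locally bounded, so they extend holomorphically to $B$. Fixing a general value of $h$ in $\mathcal N\Phi$ gives a holomorphic vector $\Psi(\ell,o)\not\equiv0$ such that $\Psi\circ f$ is a scalar multiple of $w$. Thus the matrix $R$, with the row $(\Psi\circ f)^\top$ appended, has dependent rows everywhere near $p^*$.

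*Step 2: collapsing the anchors.* Choose $o^1$ and $m\ge0$ such that
$$\Psi(\ell,\epsilon o^1)=\epsilon^m\big(\Psi_0(\ell)+O(\epsilon)\big),\qquad\Psi_0\not\equiv0.$$
Set $o=\epsilon o^1$, divide the appended row by $\epsilon^m$, and let $\epsilon\to0$. The matrix $R(x,0)$ generically has independent rows, and it annihilates the rotation $(Jx_i)_i$. Therefore
$$\sum_{i=1}^n\Psi_{0,i}\big(\ell(x,0)\big)\cdot Jx_i=0.$$
In the coordinates $z_i^\pm=x_i^{(1)}\pm\sqrt{-1}\,x_i^{(2)}$, this reads $\sum_iA_i^+(\ell)z_i^++\sum_iA_i^-(\ell)z_i^-=0$, where not all the germs $A_i^\pm$ vanish. Rotation by an angle $\varphi$ fixes $\ell$ and multiplies $z^\pm$ by $e^{\pm\sqrt{-1}\varphi}$. So each sum vanishes separately:
$$\sum_{i=1}^nA_i^\pm(\ell)\,z_i^\pm=0.\tag{11}$$

*Step 3: no such relation exists.* Substitute $x_i=(s_i,t_i)$, with $t_1=0$, and compute in $\mathbb C[t_2,\dots,t_n]/(t_2,\dots,t_n)^2$. Every component of $F_0$ becomes constant. The substitution therefore factors through the local algebra $\mathcal O_{p^*}/(F_0-F_0(p^*))$.

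For either sign, the images $s_i\pm\sqrt{-1}\,t_i$ of the $z_i^\pm$ are linearly independent, because $s_1\ne0$. By (F2) and Nakayama's lemma, $z_1^\pm,\dots,z_n^\pm$ are then part of a basis of the free module $\mathcal O_{p^*}$ over $\mathcal O_{F_0(p^*)}$. So (11) forces all $A_i^\pm$ to vanish, a contradiction. ∎

## 7 Identification from One Trajectory

### 7.1 Excitation in closed loop

Proposition 6 allows the linkage to be moved through all its flexes. The observer sees just one curve. To close this gap, we send the goals to infinity in a direction for which the fast motion is nonresonant. Fullness is an algebraic condition, so this limit settles it for generic finite goals.

**Proposition 7.** Consider a linkage whose movable set $U$ is connected by its internal edges. Let $G=P$ if some edge reaches an anchor. Otherwise discard the anchors and let $G=G_U$. Then $(G,\{Pb+Y\})$ is full on $(x,o,b)$-space, where $\dot b=0$.

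*Proof.* For a single robot with no edges, $G_U(w,\kappa)=0$ gives $w=\kappa x$, and its derivative gives $\kappa\dot x=0$. So this case is full, and we exclude it.

Let $\pi=(\ell,o)$ in the anchored case. In the free case let $\pi=(\ell,c)$, where $c$ is the centroid. Fix a real point $p^\circ$ at which $R$ has independent rows and $V$ is defined. Then $\pi$ is a submersion there, and $\mathcal T=\ker d\pi$ has dimension $d\ge1$ by sparsity.

*Step 1: a nonresonant direction.* For $\omega\in\mathbb R^E$, put $b^\circ=R(p^\circ)^\top\omega$ and $X=Pb^\circ$. The field $X$ is tangent to the fibers of $\pi$ and vanishes at $p^\circ$. On each fiber it is the gradient of $b^\circ\cdot x$, so its linearization at any zero is symmetric. At $p^\circ$,
$$v\cdot DX\,v=-2\sum_e\omega_e\|v_e\|^2=-2\sum_e\omega_e\ell_e\,\psi_e(v)^2\qquad(v\in\mathcal T),$$
where $v_e=\psi_e(v)Jx_e$. If all $\psi_e(v)$ vanish, then $v$ is a translation, which must be zero. So some forms $\psi_{e_1},\dots,\psi_{e_d}$ are a basis of $\mathcal T^*$.

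Set $\omega_{e_j}=\epsilon^j$ and all other weights to zero. By the Courant–Fischer formula, the eigenvalues can be ordered so that $|\mu_j|$ has exact order $\epsilon^j$ as $\epsilon\downarrow0$. For $m\in\mathbb Z^d\setminus\{0\}$, consider the product over all permutations $\sigma$,
$$r_m=\prod_\sigma\sum_jm_j\mu_{\sigma(j)}.$$
It is a polynomial in the coefficients of the characteristic polynomial. Hence it is a polynomial in $\epsilon$, and it is nonzero for small $\epsilon$. Fix $\epsilon$ outside the countably many roots of all the $r_m$.

Take a product neighborhood $\Pi\times B$ of $p^\circ$, with connected factors, on which $\pi$ is projection to $\Pi$. By the implicit function theorem, we may assume that $X$ has a unique zero $x^*(q)$ over each $q\in\Pi$, depending analytically on $q$. Each $r_m$ is then a nonzero analytic function of $q$. So Lemma 2 applies at $x^*(q)$ for almost every $q$.

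*Step 2: the limit of a hidden vector.* Suppose that fullness fails. The differentiated rows are polynomial in $b$, so it still fails after the substitution $b=\rho b^\circ$. Lemma 1(b) gives a nonzero vector $\vartheta$, rational in $(x,o,\rho)$, with $G\vartheta=0$ and $(\rho X+Y)\vartheta=0$. Multiply by a power of $\rho$ and expand
$$\vartheta=\vartheta_0+\rho^{-1}\vartheta_1+\cdots,\qquad\vartheta_0\ne0.$$
The coefficients are rational in $(x,o)$ and satisfy
$$G\vartheta_0=0,\qquad X\vartheta_0=0,\qquad X\vartheta_1=-Y\vartheta_0.\tag{12}$$

On almost every fiber, the denominators of $\vartheta_0$ and $\vartheta_1$ do not vanish identically. Lemma 2 shows that $\vartheta_0$ is constant on almost every fiber, so its derivatives along the fibers vanish identically. After replacing $\Pi$ by an open subset, we have $\vartheta_0=\Phi\circ\pi$, with $\Phi$ analytic and nowhere zero.

Now $Y\vartheta_0$ is analytic on $\Pi\times B$. Lemma 2, applied to the last equation of (12), shows that it vanishes at $x^*(q)$ for almost every $q$, and hence for every $q$. In other words, $\Phi$ is constant along the reduced field
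$$Y_{\rm red}(q)=d\pi\,Y\big(x^*(q)\big).$$
Choose a point $p\in\Pi\times B$ outside the null sets excluded below. Let $S\subseteq\Pi\times B$ be the preimage of a short integral arc of $Y_{\rm red}$ through $\pi(p)$. The constant nonzero vector $\Phi(\pi(p))$ is annihilated by $G$ on all of $S$.

*Step 3: the anchored case.* Here $Y_{\rm red}=\bar Y$, so $Y$ and the columns of $P$ are tangent to $S$. For generic $p$, this contradicts Proposition 6 and Lemma 1(a).

*Step 4: the free case.* The $\ell$-component of $Y_{\rm red}$ is $a(\ell)$, and its $c$-component is $-\frac1n\sum_ik_ix_i^*(q)$. The point $x^*(q)$ translates with $c$. So both components are nonzero for almost every $p$.

We first note the following, for generic $p$:
$$\sum_iv_i=0\ \text{ and }\ \sum_iv_i\cdot x_i=0\text{ on }S\quad\Longrightarrow\quad v=0.\tag{13}$$
Indeed, this linear function is invariant under translation. It therefore vanishes on the set $S'$ of placements near $p$ that have $x_1=p_1$ and have $\ell$ on the drift arc. Regard vertex $1$ as a static anchor. Then $(v_i)_{i\ne1}$ is orthogonal to the flexes of the resulting linkage throughout $S'$. Proposition 6 and Lemma 1(a) give (13).

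Write the constant vector as $(w,\kappa)$, and let $\bar\kappa$ be the mean of the $\kappa_i$. On $S$ we have
$$\sum_iw_i=n\bar\kappa\,c+\sum_i(\kappa_i-\bar\kappa)x_i,\qquad\sum_ix_i\times w_i=0.$$
Small rotations about the centroid locally preserve $S$. They rotate the last sum in the first equation and fix its other terms, so that sum is zero. By (13), all $\kappa_i$ equal $\bar\kappa$. Since $c$ is not constant on $S$, it follows that $\kappa=0$ and $\sum_iw_i=0$. Applying (13) to $v_i=Jw_i$ now gives $w=0$, a contradiction. ∎

Only finitely many linkages arise in Lemma 3. So, by Lemma 1(a), for a generic safe instance the regressor of Proposition 7 is IE on $[0,T]$ for each of its linkages and every $T\in(0,T_0]$.

### 7.2 Free clusters

**Theorem 8.** For a generic safe instance of (2) and every $T\in(0,T_0]$, the regressor $G_U$ of each free cluster $U$ is IE on $[0,T]$. The goals and gains of its robots are jointly identifiable. In particular, if there are no obstacles, all $N$ goals and all $N$ gains are identifiable on every initial window of positive length.

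*Proof.* Excitation follows from Lemma 3 and Proposition 7. Consistent parameters have the same active graph, so they satisfy the same regression (4). If $y(t)$ denotes the left side of (4), they must equal
$$\theta=\Big(\int_0^TG_U^\top G_U\,dt\Big)^{-1}\int_0^TG_U^\top y\,dt.\tag{14}$$
This determines $k_i$ and $g_i=b_i/k_i$. Without obstacles every component is free. Extending the window cannot destroy identifiability. ∎

**Remark.** Formula (14) needs only the motion and the membership of the cluster. It does not use the margins, the barrier rates, the multipliers, or which pairs inside the cluster are active.

### 7.3 Teams among obstacles

**Theorem 9.** Suppose that the gains are known. For a generic safe instance of (2) and every $T\in(0,T_0]$, the goal of robot $i$ is identifiable on $[0,T]$ if and only if robot $i$ is not pinned at time $0$.

*Proof.* (a) Suppose that robot $i$ is not pinned. Then $i\notin S_0$, so $i$ belongs to the movable set $U$ of a linkage. Let $g'$ be consistent, and put $w_j=k_j(g_j'-g_j)$. Subtracting the two versions of (3) shows that $w$ lies in the span of the active rows at every time. Hence its restriction $w_U$ lies in the row space of $R$, that is, $Pw_U=0$ on $[0,T]$.

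In the anchored case, Proposition 7 gives $w_U=0$. In the free case $w_U$ has no net force or torque, so $G_U(w_U,0)=0$, and again $w_U=0$.

(b) Suppose that robot $i$ is pinned. Then $u_i$ is constant on the affine space (6). The projection of $\hat u$ onto that space therefore does not depend on $\hat u_i$. Under any sufficiently small change of $g_i$, the recorded curve remains in the neighborhood of Lemma 3. Every such change is consistent. ∎

Part (b) concerns the initial window only. A pinned robot may be exposed later, when the active graph changes. Part (a) can be applied at any time at which the current instance lies outside the exceptional algebraic set.

### 7.4 The cost of crowding

By (5), the excitation Gramian of a cluster for the parameter $b=Kg$ is $Q(T)=\int_0^TP\,dt$. A *snapshot* is a pair $(x(t),\dot x(t))$. We say that snapshots *determine* the goals if no other goals make (2) return the recorded velocities at the recorded positions.

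**Theorem 10.** Suppose that the gains are known, and let $U$ be a free cluster of $n\ge2$ robots at a generic safe instance. After decreasing $T_0$, there are constants $C_1,C_2>0$, depending on the instance, such that the following hold.

(a) Any $2n-2$ snapshots at distinct times in $[0,T_0]$ determine the goals of $U$. Moreover, $\lambda_{\min}Q(T)\ge C_1T^{4n-5}$ for $T\le T_0$.

(b) If $U$ is rigid, no $2n-3$ snapshots in $[0,T_0]$ determine its goals. Moreover, $\lambda_{\min}Q(T)\le C_2T^{4n-5}$ for $T\le T_0$.

*Proof.* Let $W=\{w\in\mathbb R^{2n}:\sum_iw_i=0\}$ and $\tau_w(t)=\sum_ix_i(t)\times w_i$. By Theorem 8, the analytic functions $\tau_w$, $w\in W$, form a space of dimension $2n-2$. Their Wronskian is therefore not identically zero. It is a rational function of the instance, so it is nonzero at time $0$ for generic instances. For small $T_0\le1$, the map
$$w\longmapsto\big(\tau_w^{(j)}(t_j)\big)_{j=0}^{2n-3}\tag{15}$$
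is then invertible on $W$ for all choices of $t_j\in[0,T_0]$.

For any $w\in\mathbb R^{2n}$, let $w'$ be its projection onto $W$. Translations and rotation about the centroid are mutually orthogonal flexes, so
$$\|Pw\|^2\ge\frac1n\Big\|\sum_iw_i\Big\|^2+\frac{\tau_{w'}^2}{\sum_i\|x_i-c\|^2},\tag{16}$$
with equality when $U$ is rigid.

(a) If $g'$ matches $2n-2$ snapshots, then $w=K(g'-g)$ lies in $W$, and $\tau_w$ has $2n-2$ zeros. By Rolle's theorem, each derivative in (15) has a zero. Hence $w=0$.

For unit $w\in W$, (15) bounds from below the coefficient vector of the Taylor polynomial of $\tau_w$ of degree $2n-3$. By rescaling time, the $L^2(0,T)$ norm of this polynomial is at least a constant times $T^{2n-5/2}$. The remainder has norm $O(T^{2n-3/2})$. Integrating (16) gives the lower bound.

(b) The vanishing of $\tau_w$ at $2n-3$ times is satisfied by some nonzero $w\in W$. Equality in (16) gives $Pw=0$ at these times. So the goals $g+\epsilon K^{-1}w$ match the snapshots for small $\epsilon$.

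Likewise, some unit $w\in W$ satisfies $\tau_w(t)=O(t^{2n-3})$. For this vector, $w^\top Q(T)w=O(T^{4n-5})$. ∎

## 8 An Example Comparing the Two Filters

Take $N\ge3$ robots, no obstacles, a common margin $D$ and the rate $\alpha(h)=\gamma h$. Place the robots on the triangular strip
$$p_i=D\big(i/2,\ (-1)^i\sqrt3/4\big).$$
The $2N-3$ pairs with $|i-j|\le2$ are in contact, and their constraint rows are independent. All other pairs are at distance at least $\sqrt3D$. Choose the goals so that
$$\hat u_i=\sum_{j:\ 0<|i-j|\le2}\lambda_{ij}(p_j-p_i),\qquad\lambda_{ij}=\lambda_{ji}>0,$$
and so that no $\hat u_i$ is parallel to a contact edge at $i$.

Under (2), the solution is $u^*=0$, with positive multipliers on exactly the contact pairs. All nearby safe instances therefore have the same active graph, which is one rigid free cluster. Thus the situation of Theorem 10(b) occurs on an open set for every $N\ge3$. By Theorem 8, almost every instance in this set reveals all goals and gains immediately.

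Under the per-robot filter of [1], each robot's solution at $p$ is also zero. At nearby safe instances it is close to zero, since zero stays feasible and any limit of the solutions is optimal at $p$. The correction $\hat u_i-u_i$ is then not parallel to any single active normal. Every robot has two independent active constraints, so all of them fall under the impossibility result [1, Theorem 6] on an initial window.

The contact instance itself shows that genericity cannot be dropped from Theorem 8. There the team remains at rest, and varying the $\lambda_{ij}$ gives a $(2N-3)$-dimensional family of consistent goals.

## 9 Conclusions

For the planar centralized filter (2) and generic instances, interactions among robots alone never make a goal unidentifiable. With known gains, a goal is hidden on a short window exactly when active constraints pin its robot to the obstacles. The intuition of [1] that crowding hinders the observer survives quantitatively: each additional robot in a rigid free cluster costs two snapshots and four powers of $T$ in the least eigenvalue of the Gramian. Short windows are therefore sufficient in principle but very sensitive to noise.

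The proofs use planarity, both in the Henneberg induction and in the construction of a nonresonant goal direction. Three-dimensional teams, input bounds and higher-order dynamics are not covered.
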